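# A branching process proof of the main Bahadur-Kiefer theorem

Claude

*Autonomous unpublished manuscript*

We prove the almost sure form of Theorem 1A of Kiefer (1970) for independent uniform observations. The lower bound, which is the difficult half, is obtained by iterating the empirical distribution function. After Poissonization the steps of the iteration form a Galton-Watson process, and one supermartingale gives the sharp constant. This half needs neither a strong approximation nor an estimate of the oscillation modulus. A direct proof of the upper bound is included.

*AMS 2020 subject classifications.* 62G30, 60F15, 60J80.

*Key words and phrases.* Bahadur-Kiefer process, Galton-Watson process, Poissonization, strong law.

---

Consider independent random variables $U_1,U_2,\dots$, uniformly distributed on $(0,1)$. Discarding a null set, we take their values to be distinct and irrational. For $0\le t\le1$ put

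$$F_n(t)=\frac1n\#\{i\le n:U_i\le t\},\qquad Q_n(t)=\inf\{s\ge0:F_n(s)\ge t\}.$$

The empirical, quantile and Bahadur-Kiefer processes are, respectively,

$$\alpha_n(t)=n^{1/2}(F_n(t)-t),\qquad \beta_n(t)=n^{1/2}(Q_n(t)-t),\qquad R_n=\alpha_n+\beta_n .$$

With $\|\cdot\|$ the supremum norm on $[0,1]$, the theorem of the title states that

$$\lim_{n\to\infty}\frac{n^{1/4}}{(\log n)^{1/2}}\,\frac{\|R_n\|}{\|\alpha_n\|^{1/2}}=1\quad\text{a.s.}\tag{1}$$

The study of $R_n$ began with Bahadur (1966), and Kiefer (1970) obtained (1) with convergence in probability. The almost sure upper bound is due to Shorack (1982); see also Shorack and Wellner (1986, pp. 590-591). Deheuvels and Mason (1990) supplied the lower bound by means of strong approximation.

The simplest earlier proof of the lower bound that we know is that of Einmahl (1994, 1996). It replaces $R_n$, in three stages, by increments of $\alpha_n$ with a piecewise constant lag. It then conditions on the values of $\alpha_n$ on a grid and applies inequalities of Mallows, Kolmogorov and Dvoretzky-Kiefer-Wolfowitz. The replacements rest on four strong limit theorems: the lim inf law of Mogul'skii (1979) for $\|\alpha_n\|$, Kiefer's lim sup law for $\|R_n\|$ itself, and the oscillation laws of Stute (1982) and of Mason, Shorack and Wellner (1983). The recent multivariate work of Ahidar-Coutrix (2026) also conditions and passes to increments, and combines this with Poissonization.

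Write $H_n=n^{1/2}\|\alpha_n\|$ and $D_n=n^{1/2}\|R_n\|$. The two halves of (1) are then

$$\liminf_{n\to\infty}\frac{D_n}{(H_n\log n)^{1/2}}\ge1\quad\text{a.s.},\tag{2}$$

$$\limsup_{n\to\infty}\frac{D_n}{(H_n\log n)^{1/2}}\le1\quad\text{a.s.}\tag{3}$$

Our contribution is a proof of (2) in which $R_n$ is never approximated, and none of the results just listed is used. Along an orbit $t,F_n(t),F_n(F_n(t)),\dots$, the steps, measured in units of $1/n$, cannot drop by more than $D_n$ at a time. For a Poisson sample these steps are the generation sizes of a critical branching process. Such a process is very unlikely to fall from a maximal size $h$ to zero without once dropping by nearly $(2h\log h)^{1/2}$. For $h\approx H_n$ this is (2).

Like Einmahl, we start where $|\alpha_n|$ is largest and seek probabilities that are summable over all $n$. The construction of a branching process by iterating a counting function is classical; it is the discrete Lamperti transformation, see Caballero, Pérez Garmendia and Uribe Bravo (2013). Chassaing and Marckert (2001) use a related link in the opposite direction, to study random trees through empirical processes. We have not seen it applied to $R_n$. To make the proof of (1) complete we also prove (3). That part follows the usual reduction to increments, as in Shorack (1982), and Bahadur's use of a grid with Bernstein's inequality.

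Besides the Borel-Cantelli lemma we need four textbook facts, the last of them only for (3). Throughout, $\xi_\mu$ is a Poisson variable with mean $\mu$, and

$$N_n(x)=nF_n(x/n),\qquad 0\le x\le n,$$

so that $H_n=\sup_x|N_n(x)-x|$.

FACT 1 (from Stirling's formula). As $\mu\to\infty$, $\max_iP(\xi_\mu=i)=O(\mu^{-1/2})$, and uniformly over the integers $i$ with $|i-\mu|\le\mu^{3/5}$,

$$P(\xi_\mu=i)\sim(2\pi\mu)^{-1/2}\exp\big(-(i-\mu)^2/(2\mu)\big).$$

FACT 2 (Poissonization). Let $\Pi$ be a Poisson process of rate one. Given $\Pi(n)=n$, its restriction to $[0,n]$ is distributed as $N_n$. Since $P(\Pi(n)=n)\ge1/(en^{1/2})$, every measurable set $A$ of paths on $[0,n]$ satisfies

$$P(N_n\in A)\le en^{1/2}P(\Pi\in A).$$

FACT 3 (maximal inequality). A non-negative supermartingale started at $1$ ever reaches $[a,\infty)$, $a>0$, with probability at most $1/a$.

FACT 4 (Bernstein's inequality). If $\lambda,v>0$ and $B$ is binomial with $EB\le v$, then

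$$P(|B-EB|\ge\lambda v^{1/2})\le2\exp\big(-\lambda^2/(2+\lambda v^{-1/2})\big).$$

PROOF OF (2). Fix $c\in(0,1)$ and put $\gamma=(1-c)/3$ and $r=r(h)=c(2h\log h)^{1/2}$. Call a sequence $z_0,z_1,\dots$ of non-negative integers a *slow descent from $h$* if

$$z_0=\max_j z_j=h,\qquad z_j=0\text{ eventually},\qquad z_j-z_{j+1}<r\text{ for all }j.$$

*Slow descents are rare.* Let $Z_0=h,Z_1,\dots$ be a Galton-Watson process with Poisson(1) offspring. Thus, given the past and $Z_j=z$, the variable $Z_{j+1}$ is distributed as $\xi_z$. We claim that for large $h$

$$P\big((Z_j)\text{ is a slow descent from }h\big)\le\exp(-(1-c)h^\gamma).\tag{4}$$

Let $\theta=h^{\gamma-1}$ and $ch\le z\le h$. Sum Fact 1 over the integers $i$ with $r\le z-i\le r+h^{1/2}$. For large $h$, uniformly in $z$, this gives

$$P(z-\xi_z\ge r)\ge\tfrac13\exp\Big(-\frac{(r+h^{1/2})^2}{2ch}\Big)=h^{-c+o(1)}\ge h^{2\gamma-1}=h\theta^2 .$$

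Moreover, as $h\theta^2\le1$,

$$Ee^{\theta(z-\xi_z)}=\exp\big(z(e^{-\theta}-1+\theta)\big)\le e^{h\theta^2/2}\le1+h\theta^2 .$$

The integrand is at least $1$ on $\{z-\xi_z\ge r\}$, so subtraction yields

$$E\big[e^{\theta(z-\xi_z)}1\{z-\xi_z<r\}\big]\le1 .$$

Consequently

$$M_j=e^{\theta(h-Z_j)}\,1\{Z_i\le h\text{ and }Z_{i-1}-Z_i<r\text{ for }1\le i\le j\},$$

stopped at the first $j$ with $Z_j<ch$, is a supermartingale with $M_0=1$. On a slow descent it stops at a value above $e^{\theta(1-c)h}$. Fact 3 now gives (4).

*Iterating $N_n$.* For $k\in\{0,\dots,n\}$ consider the orbit $x_0=k$, $x_{j+1}=N_n(x_j)$, with steps

$$z_j=x_{j+1}-x_j=N_n(x_j)-x_j.$$

From $Q_n(F_n(t))\le t$ we get $nQ_n(x_{j+1}/n)\le x_j$. Therefore

$$-D_n\le n^{1/2}R_n(x_{j+1}/n)=z_{j+1}+nQ_n(x_{j+1}/n)-x_{j+1}\le z_{j+1}-z_j.\tag{5}$$

Now form the orbit of $k$ with $\Pi$ in place of $N_n$, and condition on its first step being $h\ge1$. The points $x_0,\dots,x_{j+1}$ are determined by $\Pi$ on $[0,x_j]$, while $z_{j+1}=\Pi(x_{j+1})-\Pi(x_j)$ counts the Poisson points in the next $z_j$ unit intervals. So the steps form the Galton-Watson process in (4).

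By Fact 2, for large $n$, the probability that the steps of some orbit of $N_n$ form a slow descent from some $h\in[n^{1/4},n]$ is therefore at most

$$en^{1/2}\cdot(n+1)n\cdot\exp(-(1-c)n^{\gamma/4}).$$

This is summable. Hence, almost surely, no such orbit exists once $n$ is large.

Let $h_n^+=\max_k(N_n(k)-k)$, the maximum being over $k\in\{0,\dots,n\}$, and start the orbit at a maximizing $k$. Then $z_0=\max_jz_j=h_n^+\ge0$. Since $N_n$ is a non-decreasing map of $\{0,\dots,n\}$ into itself, the orbit is non-decreasing and eventually constant. If $D_n<r(h_n^+)$, then (5) shows that its steps form a slow descent. Thus, almost surely for large $n$,

$$h_n^+\ge n^{1/4}\quad\text{implies}\quad D_n\ge r(h_n^+).\tag{6}$$

The same holds for $h_n^-=\max_k(k-N_n(k))$. Indeed, replacing each $U_i$ by $1-U_i$ interchanges $h_n^+$ and $h_n^-$, and turns $R_n(t)$ into $-R_n(1-t)$ for all but finitely many $t$. These exceptions do not affect $D_n$: we have $R_n(0)=0$, and $R_n$ is continuous from at least one side at every other point, because $\alpha_n$ and $\beta_n$ have no common jump.

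*The size of $H_n$.* Fix an integer $K\ge4$ and cut $[0,n]$ into $K$ equal intervals. If $H_n\le n^{1/2-2/K}$, then the increment of $N_n$ over each of them is within $2n^{1/2-2/K}$ of $n/K$. For $\Pi$ these $K$ events are independent, and each has probability $O(n^{-2/K})$ by Fact 1. So Fact 2 gives $P(H_n\le n^{1/2-2/K})=O(n^{-3/2})$. As $K$ is arbitrary,

$$\liminf_{n\to\infty}\frac{\log H_n}{\log n}\ge\frac12\quad\text{a.s.}\tag{7}$$

Finally, $\max(h_n^+,h_n^-)\ge H_n-1$ by the monotonicity of $N_n$. From (6), its counterpart for $h_n^-$, and (7), we obtain, almost surely for large $n$,

$$D_n\ge r(H_n-1)\ge(c-o(1))(H_n\log n)^{1/2}.$$

Letting $c\uparrow1$ along a sequence proves (2). $\square$

PROOF OF (3). Put $Y_n=n^{1/2}\alpha_n$ and $Y_0=0$. We use a rough bound for all increments and a sharp bound for a sparse family of them.

*The rough bound.* Almost surely for large $n$, for all $0\le m\le n$ and $s,t\in[0,1]$, the process $W=Y_n-Y_m$ satisfies

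$$|W(t)-W(s)|\le(\log n)^2\big(1+(n-m)|t-s|\big)^{1/2}.\tag{8}$$

First let $s$ and $t$ be multiples of $1/n$. Apply Fact 4 with $v=1+(n-m)|t-s|$ and $\lambda=6\log n$. For large $n$, each of the $(n+1)^3$ triples $(m,s,t)$ violates $|W(t)-W(s)|\le\lambda v^{1/2}$ with probability at most $2n^{-5}$. So almost surely there is eventually no violation.

Next, $W(t)+nt$ is non-decreasing. Hence $W(t^-)-1\le W(t)\le W(t^+)+1$, where $t^-\le t\le t^+$ are the neighbouring multiples of $1/n$. An arbitrary increment is thus bounded in absolute value by $2+6(\log n)(3+(n-m)|t-s|)^{1/2}$, and (8) follows. Taking $m=0$ and $s=0$ in (8), and recalling (7), we also find

$$H_n=n^{1/2+o(1)}\quad\text{a.s.}\tag{9}$$

*The sharp bound.* Fix an integer $p\ge3$, put $\varepsilon=1/p$, and let $G_m$ be the set of multiples of $m^{-1/2-\varepsilon}$ in $[0,1]$. Almost surely, for all large $m$ of the form $j^p$, $j\in\mathbb N$, and all $s,t\in G_m$ with $|t-s|\le m^{-1/2+\varepsilon}$,

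$$|Y_m(t)-Y_m(s)|\le\big((1+10\varepsilon)\,m|t-s|\log m\big)^{1/2}.\tag{10}$$

Indeed, there are $O(m^{1/2+3\varepsilon})$ such pairs with $s\ne t$. By Fact 4 with $v=m|t-s|\ge m^{1/2-\varepsilon}$, each violates (10) with probability at most $m^{-1/2-5\varepsilon+o(1)}$. The total is at most $m^{-2\varepsilon+o(1)}=j^{-2+o(1)}$, which is summable in $j$.

*Combining the bounds.* Let $t\in[0,1]$ and $s=Q_n(t)$. Since $nF_n(s)=\lceil nt\rceil$, we have $|n(s-t)+Y_n(s)|\le1$. Hence

$$n|t-s|\le H_n+1,\qquad n^{1/2}|R_n(t)|\le|Y_n(t)-Y_n(s)|+1 .$$

Let $m$ be the largest $p$-th power not exceeding $n$, so that $n-m=O(n^{1-\varepsilon})$. Round $s,t$ down to points $s',t'$ of $G_m$. By (9),

$$m|t'-s'|\le H_n+1+m^{1/2-\varepsilon}=(1+o(1))H_n,$$

and in particular (10) applies to $s',t'$ for large $n$.

By (8) for $W=Y_n$, passing from $Y_n(t)-Y_n(s)$ to $Y_n(t')-Y_n(s')$ costs at most $n^{1/4-\varepsilon/2+o(1)}$. By (8) for $W=Y_n-Y_m$, the same is true of passing on to $Y_m(t')-Y_m(s')$. All these bounds are uniform in $t$, so almost surely

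$$D_n\le\big((1+10\varepsilon+o(1))H_n\log n\big)^{1/2}+n^{1/4-\varepsilon/2+o(1)} .$$

The last term is $o(H_n^{1/2})$ by (9). Letting $p\to\infty$ gives (3), and with it (1). $\square$
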